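# The limits of SpecTr++: Exact worst-case ratios for scaled likelihood-ratio tests in speculative decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the transport plans of Ahn et al. [2023] can be improved when one token is selected from $k\ge2$ i.i.d. drafts. Answering their open question, we show that SpecTr++ has exactly the same worst-case approximation ratio as SpecTr for every $k$. We then find the exact ratio of the best sequential rule whose tests are sublinear in the likelihood ratio. It tends to $1-(e-1)^{e-1}/e^e\approx0.8327$. For independent drafts from different models, we show that the ratio of their entire family of plans is exactly $1/k$.

## 1 Introduction

An autoregressive language model needs one forward pass for each token that it generates. *Speculative decoding* [Leviathan et al., 2023, Chen et al., 2023] reduces this cost. A small model proposes draft tokens, and the large model validates them in parallel without changing its output distribution. With $k$ drafts for the same position, validation is an optimal transport problem [Sun et al., 2023].

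The SpecTr algorithm of Sun et al. [2023] solves this problem approximately, by applying one scaled likelihood-ratio test to each draft in turn. Ahn et al. [2023] give the $i$th test its own scale $\alpha_i$ and its own subset $\Omega_i$ of tokens, and tune both by iterated linear programming. The resulting methods, called SpecTr++, beat SpecTr in experiments with 5 and 10 tokens. Their paper leaves two questions. Section 5 asks for a proof that SpecTr++ has a better worst-case approximation ratio. Appendix B asks how to initialize the subsets when the drafts come from different models.

**Setting.** We work at the token level, with a finite vocabulary, distributions of full support, and $k\ge2$ drafts. Ratios compare acceptance probabilities with that of the optimal transport plan. The drafts are i.i.d., except in the last item below.

In this work, we answer both questions and measure what each of the two design choices can contribute.

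- **SpecTr++ does not improve the worst case** (Theorem 1). Three tokens suffice to show this for every $k$, any number of iterations, and any initialization with equal subsets. In the random model used in the experiments, its gain for fixed $k$ vanishes as the vocabulary grows (Corollary 1).
- **The exact value of choosing the scales** (Theorems 2 and 3). Consider tests of the form $\min\{1,\alpha_iq/p\}$, where $p$ is the draft distribution and $q$ is the target. With the best scales, the worst-case ratio is
$$1-(1-c)\,c^{c/(1-c)},\qquad c=1-(1-1/k)^k .$$
No adaptive rule does better if its tests are sublinear in $q/p$.
- **Freely chosen subsets are nearly optimal for large $k$** (Theorem 4). On every instance, they come within an additive $2k^{-1/3}$ of the best sequential rule.
- **Different draft models defeat the whole family** (Theorem 5). Even with the best subsets and scales, its ratio is $1/k$, which a single draft already attains.

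## 2 Preliminaries: sequential selection and optimal transport

### 2.1 The optimal transport benchmark

Let $p$ and $q$ be positive distributions on a finite vocabulary $\Omega$. Write
$$r(x)=\frac{q(x)}{p(x)},\qquad F(t)=\sum_x\min\{q(x),t\,p(x)\},\qquad f(y)=1-(1-y)^k .$$
Note that $F(t)$ is nondecreasing and $F(t)/t$ is nonincreasing.

Let $\mathsf{opt}_m$ be the maximum of $\mathbb P(Y\in\{X_1,\dots,X_m\})$ over all couplings of $(X_1,\dots,X_m)\sim p^{\otimes m}$ and $Y\sim q$. If all drafts lie in a set $G$ and $Y$ does not, then $Y$ is not a draft. Hence
$$p(G)^m-q(G)\le 1-\mathsf{opt}_m\qquad\text{for all }G\subseteq\Omega. \tag{1}$$
Hu et al. [2025] show that some $G$ attains equality. We need only the inequality.

### 2.2 Sequential rules

**Definition 1 (Sequential rule).** At step $i=1,\dots,k$, a sequential rule picks a *test* $a_i:\Omega\to[0,1]$, which may depend on earlier drafts and on private randomness. It accepts $X_i$ and stops with probability $a_i(X_i)$. The rule is *valid* if it accepts each token $x$ with total probability at most $q(x)$.

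When all drafts are rejected, a valid rule samples from the unused part of $q$, so its output has law $q$. Let $w_i$ be the probability of reaching step $i$. The rejection probability is $R=w_{k+1}$, and the acceptance probability is $\mathsf{acc}=1-R$. The *worst-case ratio* of a method is the infimum of $\mathsf{acc}/\mathsf{opt}_k$ over all $\Omega,p,q$.

Steps $i,\dots,k$ accept $x$ with total probability at most $\min\{q(x),(w_i+\dots+w_k)p(x)\}$. Summing over $x$ gives the *quota bound* of Chen et al. [2026]:
$$w_i\le R+F(w_i+\dots+w_k). \tag{2}$$

As in Ahn et al. [2023], a fallback token that happens to equal a rejected draft does not count as an acceptance. Counting it would add at most $k\max_xq(x)$. This would change none of our ratios, because our hard instances remain hard when each token is split into many identical copies.

### 2.3 The schemes of Sun et al. [2023] and Ahn et al. [2023]

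The function $F(t)-f(F(t)/t)$ is continuous. It is strictly increasing, since $F(t)$ and $F(t)/t$ cannot both be constant on an interval. It is nonpositive at $t=1$ and nonnegative at $t=k$. So it has a unique zero $\rho\in[1,k]$, and
$$t>\rho\iff f\big(F(t)/t\big)<F(t). \tag{3}$$
SpecTr, denoted $\mathsf{STr}_k$, uses the test $\min\{1,r/\rho\}$ at every step and accepts with probability $F(\rho)$. Sun et al. [2023] prove that its ratio is at least $1-(1-1/k)^k$.

**Definition 2 (kSEQ rule [Ahn et al., 2023]).** A kSEQ rule has fixed subsets $\Omega_i\subseteq\Omega$ and scales $\alpha_i\ge0$ with $\alpha_ir\le1$ on $\Omega_i$. Its tests are
$$a_i(x)=\begin{cases}\alpha_i\,r(x)&\text{if }x\in\Omega_i,\\ 1&\text{otherwise.}\end{cases}$$

The *iterative scheme* of Ahn et al. [2023] repeats two steps until the subsets stop changing:

1. For the current subsets, choose scales that maximize $\mathsf{acc}$ subject to validity.
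2. Replace each $\Omega_i$ by $\{x\in\Omega_i:\alpha_ir(x)<1\}$.

Step 2 leaves the current tests unchanged, so acceptance never decreases. The two SpecTr++ methods start from $\Omega_i\equiv\{r\le\rho\}$. The method $\mathsf{STr}^+_k$ runs one iteration, and $\mathsf{STr}^{++}_k$ runs to termination. Both accept at least as often as $\mathsf{STr}_k$.

### 2.4 Other related work

Khisti et al. [2025] and Hu et al. [2025] describe the optimal transport plan and its value, and Thomas and Pal [2025] approximate the plan by convex minimization. Closest to our work, Chen et al. [2026] construct the best sequential rule for i.i.d. drafts, called QuotaAccept. Its tests are shifted ramps in $r$, and in general they are not of the form in Definition 2. These results therefore do not determine what SpecTr++ or scaled tests can achieve.

A clipped test with a single scale is also studied in approximate rejection sampling [Block and Polyanskiy, 2023, Verine et al., 2024]. Comparing a sequential rule with one that sees all samples is in the spirit of prophet inequalities [Hill and Kertz, 1982], although we use no result from that literature.

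## 3 SpecTr++ does not improve the worst case

We begin with an example in which a token of arbitrarily small probability removes almost all of the gain.

**Example 1 (A Bernoulli pair and one rare token).** Let $k=2$, let $t$ be slightly larger than $4/3$, and let
$$p=\left(\tfrac13,\ \tfrac23-\eta,\ \eta\right),\qquad q=\left(\tfrac59,\ \tfrac49-t\eta,\ t\eta\right).$$
If the third token is absent ($\eta=0$), then $\rho=4/3$ and SpecTr accepts with probability $8/9$. One iteration finds $(\alpha_1,\alpha_2)=(0,3/2)$ and raises this to $1$.

For small $\eta>0$, the third token has ratio $t>\rho$. It lies outside both subsets, so it is accepted whenever it is examined. Validity then forces $w_1+w_2\le t$. By (2), every iterate accepts with probability at most $F(t)=t/3+4/9$, which is close to $8/9$.

### 3.1 Why does the iteration stall?

The example shows that ***a token outside every subset caps the expected number of drafts examined, however rare that token is.*** The next lemma shows that no initialization with equal subsets escapes this cap. We call an initialization *feasible* if it admits valid scales.

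**Lemma 1.** *Suppose that some token has $r(x)>\rho$, and let $r_+$ be the smallest such ratio. Start the iterative scheme from any feasible initialization with $\Omega_1=\dots=\Omega_k$. Then every rule it produces satisfies*
$$\mathsf{acc}\le F(r_+)\le\frac{r_+}{\rho}\cdot\mathsf{acc}(\mathsf{STr}_k).$$

If there is no such token, then $F(\rho)=1$ and nothing can be gained.

*Proof.* The second inequality holds because $F(t)/t$ is nonincreasing.

Write $W=w_1+\dots+w_k$. Call the subsets *trapped* if some token $x$ with $r(x)\le r_+$ lies outside all of them. Validity at $x$ then reads $Wp(x)\le q(x)$, so (2) gives $\mathsf{acc}\le F(W)\le F(r_+)$. Trapped subsets stay trapped, and acceptance never decreases. It therefore suffices to show that the scheme, if run long enough, becomes trapped.

Suppose that all subsets equal $\widehat\Omega$ and are not trapped. Then $\widehat\Omega\supseteq\{r\le r_+\}$. Put $\theta=\max_{\widehat\Omega}r>\rho$, so that every admissible scale is at most $1/\theta$. We claim that $\alpha_i\equiv1/\theta$ is the unique optimum in step 1.

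- *Validity outside $\widehat\Omega$.* The constraint at such a token is $W\le r(x)$. Some choice of scales satisfies all of these constraints, and raising the scales can only decrease $W$.
- *Validity inside $\widehat\Omega$.* The constraint is $W\le\theta$. Each test is at least $\min\{1,r/\theta\}$, so it accepts with probability at least $b=F(\theta)/\theta$. Thus $W\le f(b)/b<\theta$ by (3).
- *Uniqueness.* The set $\widehat\Omega$ contains a token with $r\le1<\theta$. So each test rejects with positive probability, and this probability is strictly decreasing in $\alpha_i$. The rejection probability of the rule is the product of these probabilities.

Step 2 now deletes the tokens of ratio $\theta$ from every subset. The subsets remain equal and feasible, and they become strictly smaller. After finitely many iterations they are trapped. □

To state the resulting ratio, let $u=u_k\in(0,1)$ be the unique solution of
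$$ku^{k-1}-(k-1)u^k+(1-1/k)^ku^k=1, \tag{4}$$
whose left side increases from $0$ to a value above $1$ on $[0,1]$. Define $\sigma_k=1-(1-1/k)^ku_k^k$. For instance, $\sigma_2=8/9$.

**Theorem 1 (No worst-case improvement).** *For every $k\ge2$ and i.i.d. drafts, the methods $\mathsf{STr}_k$, $\mathsf{STr}^+_k$ and $\mathsf{STr}^{++}_k$ all have worst-case ratio exactly $\sigma_k$.*

*Moreover, for every $\delta>0$ there is a pair $p,q$ on three tokens with both of the following properties:*

- *Some valid kSEQ rule has $\mathsf{acc}\ge1-\delta$.*
- *Every iterate from every feasible initialization with equal subsets has $\mathsf{acc}\le\sigma_k+\delta$.*

The proof is given in Subsection A.1.

### 3.2 Random distributions on a large vocabulary

The same effect occurs in the experimental model of Ahn et al. [2023]. There $p(x)\propto U_x$ and $q(x)\propto V_x$, where all $U_x,V_x$ are independent and uniform on $[0,1]$.

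**Corollary 1.** *Fix $k$ and let $n=|\Omega|\to\infty$ in this model. With probability tending to one,*
$$\mathsf{acc}(\mathsf{STr}^{++}_k)-\mathsf{acc}(\mathsf{STr}_k)=O\big((\log n)/n\big).$$

*Proof.* We have $r(x)=\lambda V_x/U_x$, where $\lambda=\sum U_x/\sum V_x$ lies in $[1/2,2]$ with high probability. The density of $V_x/U_x$ is bounded away from zero on $[0,2k+1]$. By a union bound over a grid, with high probability every open subinterval of length $C_k(\log n)/n$ contains one of these $n$ quotients. Since $\rho/\lambda\le2k$, we get $r_+\le\rho+2C_k(\log n)/n$. Now apply Lemma 1 and $\rho\ge1$. □

## 4 How much can be gained by choosing the $\alpha_i$'s?

A natural repair is to let tokens return to the subsets, by always setting $\Omega_i=\{x:\alpha_ir(x)\le1\}$. The tests are then $a_i=\min\{1,\alpha_ir\}$. We call a rule of this form with deterministic scales a *schedule*. Our impossibility result covers a larger class.

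**Definition 3 (Sublinear rule).** A sequential rule is *sublinear* if every test that it may use satisfies
$$r(x)\le r(y)\implies \frac{a_i(x)}{r(x)}\ge\frac{a_i(y)}{r(y)}.$$
Let $\mathsf{sub}_k$ be the best acceptance probability of a valid sublinear rule with $k$ drafts.

This class allows every test given by a concave function $[0,\infty)\to[0,1]$ of $r$, such as $\min\{1,\alpha r\}$ or $\alpha r/(1+\alpha r)$. The test may be chosen at random or in response to earlier rejections. The iterates of SpecTr++ need not be sublinear, so this section and Section 3 describe different obstructions.

### 4.1 The optimum on each instance

Let $\beta(\alpha)=\sum_x\min\{p(x),\alpha q(x)\}$. For $\mu,D\ge0$, define
$$\Phi_\mu(D)=\min_{\alpha\ge0}\big\{\mu\alpha+(1-\beta(\alpha))D\big\},\qquad D_0(\mu)=1,\qquad D_{j+1}(\mu)=\Phi_\mu(D_j(\mu)). \tag{5}$$
The minimum exists because the objective is nonnegative and piecewise linear.

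**Theorem 2 (Schedules are optimal among sublinear rules).** *For i.i.d. drafts and every pair $p,q$,*
$$1-\mathsf{sub}_k=\max_{\mu\ge0}\big\{D_k(\mu)-\mu\big\}.$$
*The optimum is attained by a schedule, which can be found by a linear program with $O(k|\Omega|)$ variables and constraints.*

The proof is given in Subsection A.2. Validity at the token of smallest ratio imposes a single budget on the scales, and $\mu$ is the price of that budget.

### 4.2 The exact worst-case ratio

We allow the sequential rule to have more drafts than the optimal transport plan. The usual approximation ratio is the case $m=k$.

**Theorem 3 (Exact ratio of sublinear rules).** *Let $k\ge m\ge2$ and $c=1-(1-1/m)^k$. For i.i.d. drafts,*
$$\boxed{\ \inf_{\Omega,p,q}\ \frac{\mathsf{sub}_k}{\mathsf{opt}_m}=1-(1-c)\,c^{c/(1-c)}\ }$$
*For $m=k\to\infty$, this tends to $1-(e-1)^{e-1}/e^e$.*

The proof is given in Subsection A.3. In the hard instances, $p$ is uniform on $\{1,\dots,n\}$ and $q$ is the law of the largest of $m$ drafts. As $n\to\infty$, the recursion (5) becomes $D\mapsto\mu^{1/m}D^{1-1/m}$. Its $k$th iterate from $1$ is $\mu^c$, and the loss is $\max_\mu(\mu^c-\mu)$. The main work is to show that instances with $\mathsf{opt}_m<1$ are no worse in ratio.

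### 4.3 The case of two drafts

For $k=m=2$, the hard instance has $r(x)=(2x-1)/n$. In the limit, $1-\beta(\alpha)=1/(4\alpha)$ for $\alpha\ge1/2$. The limiting rejection probabilities are as follows.

- SpecTr uses $\alpha_1=\alpha_2=3/4$ and rejects with probability $1/9$.
- The best schedule uses $(\alpha_1,\alpha_2)=(2/3,8/9)$ and rejects with probability $27/256$.
- QuotaAccept uses $a_1=\min\{1,(r-\frac12)_+\}$ and $a_2=\min\{1,2r\}$, and rejects with probability $1/16$.

The first test of QuotaAccept is not sublinear. By Theorem 2, every rule that beats the best schedule must use such a test.

## 5 How much can be gained by choosing the $\Omega_i$'s?

We now allow arbitrary subsets. This is the benchmark that Ahn et al. [2023] compute by exhaustive search.

### 5.1 Drafts from one model

**Theorem 4.** *For $k$ i.i.d. drafts and every pair $p,q$, if a valid sequential rule rejects with probability $R$, then some valid kSEQ rule rejects with probability at most $R+2k^{-1/3}$.*

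The proof is given in Subsection A.4. Thus, for large $k$, the form of the tests in Definition 2 costs little compared with QuotaAccept.

The error term cannot be replaced by zero for any $k\ge2$. Take a pair with more than $2^k$ distinct ratios, all in $[1/2,3/2]$. The tests $a_1=r-\frac12$ and $a_2=1$ form a valid rule that never rejects. Suppose that a valid kSEQ rule never rejects either. Then it accepts each $x$ with probability exactly $q(x)$, and the set $J(x)=\{i:w_i>0,\ a_i(x)=1\}$ is nonempty. Hence
$$r(x)\Big(1-\sum_{i\notin J(x)}w_i\alpha_i\Big)=\sum_{i\in J(x)}w_i>0.$$
So $J(x)$ determines $r(x)$, and there are fewer than $2^k$ distinct ratios, a contradiction.

### 5.2 Drafts from different models

Appendix B of Ahn et al. [2023] extends the family to independent drafts $X_i\sim p_i$. The test is $\alpha_iq(x)/p_i(x)$ on $\Omega_i$ and $1$ elsewhere. The benchmark is now the optimal coupling of $p_1\otimes\dots\otimes p_k$ with $q$.

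**Theorem 5.** *For every $k\ge2$ and independent drafts with arbitrary distributions $p_1,\dots,p_k$, the best valid rule in this family has worst-case ratio exactly $1/k$.*

*Proof.* Every coupling satisfies $\mathbb P(Y=X_i)\le\sum_x\min\{p_i(x),q(x)\}$. The family attains the right side for any one $i$, by using $\min\{1,q/p_i\}$ at step $i$ and rejecting all other drafts. A union bound shows that the ratio is at least $1/k$.

For the converse, let $\Omega=\{0,1,\dots,k,*\}$ and $0<\eta\le1/(12k)$. Set
$$q(*)=\eta^2,\qquad q(j)=\frac{1-\eta^2}{k+1}\quad(0\le j\le k),$$
$$p_i(*)=\eta,\qquad p_i(i)=1-2\eta,\qquad p_i(j)=\eta/k\quad(0\le j\le k,\ j\ne i).$$

Consider a valid rule in the family, and suppose that $w_1,\dots,w_i\ge1/2$. For each $j\le i$, validity forces $*\in\Omega_j$, because $\eta/2>q(*)$. It also forces $j\in\Omega_j$, because $(1-2\eta)/2>1/3\ge q(j)$.

Validity at $*$ now gives $\sum_{j\le i}w_j\alpha_j\le1$. The probability of accepting at step $j$ is at most $w_j\alpha_jq(j)+2\eta$. Therefore
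$$1-w_{i+1}\le\frac1{k+1}+2k\eta\le\frac12 .$$
By induction on $i$, we obtain $\mathsf{acc}\le1/(k+1)+2k\eta$.

In contrast, consider the sequential rule that accepts only token $i$ at step $i$, with probability $q(i)/(w_i(1-2\eta))$. This is at most $1$, since the rule has $w_i\ge2/(k+1)$. The rule is valid and accepts with probability $k(1-\eta^2)/(k+1)$. Letting $\eta\to0$ completes the proof. □

Hence no initialization of the subsets gives a guarantee independent of $k$. The instance is symmetric in the drafts, so choosing a different order does not help either.

## 6 Numerical values

The table evaluates the formulas above for i.i.d. drafts. In the last column, $\sigma_k\to1-x/e$, where $x\in(0,1)$ solves $x(1+1/e-\ln x)=1$. This follows from (4) with $x=u^k$.

| | $k=2$ | $k=3$ | $k=4$ | $k\to\infty$ |
|---|---|---|---|---|
| Guarantee of Sun et al. [2023] | 0.7500 | 0.7037 | 0.6836 | 0.6321 |
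| $\mathsf{STr}_k$, $\mathsf{STr}^+_k$, $\mathsf{STr}^{++}_k$ (exact) | 0.8889 | 0.8650 | 0.8544 | 0.8264 |
| Best sublinear rule (exact) | 0.8945 | 0.8714 | 0.8609 | 0.8327 |

We have not determined the worst-case ratio of the best kSEQ rule for a fixed number of i.i.d. drafts. We also do not claim that the exponent $1/3$ in Theorem 4 is optimal.

## A Deferred proofs

### A.1 Proof of Theorem 1

Write $\sigma=\sigma_k$ and $u=u_k$, and set
$$h=1-u,\qquad \rho_*=ku^{k-1}=f'(h),\qquad b_*=1-(1-1/k)u .$$
Equation (4) gives
$$\sigma=f(b_*)=\rho_*b_*=\rho_*h+u^k .$$
In particular, $\rho_*=f(b_*)/b_*\ge1$. The concave function $f$ lies below its tangent at $h$, so
$$f(y)\le1-\sigma+\rho_*y\qquad(0\le y\le1). \tag{6}$$

**The guarantee.** It suffices to treat $\mathsf{STr}_k$. Put $b=F(\rho)/\rho$, so that $\mathsf{acc}=F(\rho)=\rho b=f(b)$. If $b\ge b_*$, then $\mathsf{acc}\ge\sigma$ and we are done.

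Suppose that $b<b_*$, and let $G=\{r\le\rho\}$. Since $\rho b=\rho\,p(G^c)+q(G)$, there is $\lambda\in[0,1]$ with $p(G^c)=\lambda b$ and $q(G)=(1-\lambda)f(b)$. By (1),
$$\frac{\mathsf{opt}_k}{\mathsf{acc}}\le\frac{f(\lambda b)}{f(b)}+1-\lambda .$$
The function
$$\frac{yf'(y)}{f(y)}=\frac{k(1-y)^{k-1}}{\sum_{j=0}^{k-1}(1-y)^j}$$
is decreasing in $y$. Taking a logarithmic derivative shows that $f(\lambda y)/f(y)$ is nondecreasing in $y$. We may therefore replace $b$ by $b_*$ and apply (6):
$$\frac{\mathsf{opt}_k}{\mathsf{acc}}\le\frac{1-\sigma+\lambda\sigma}{\sigma}+1-\lambda=\frac1\sigma .$$

**The hard instance.** Strict concavity gives $\rho_*<f(h)/h$. Choose $t\in(\rho_*,f(h)/h)$ and $0<\eta<u^k/t$. On $\Omega=\{1,2,3\}$, let
$$p=(h,\ u-\eta,\ \eta),\qquad q=(f(h),\ u^k-t\eta,\ t\eta).$$
Then $r(1)>t$, $r(2)\le t$ and $r(3)=t$. Hence $F(t)=th+u^k>\sigma$, while
$$F(t)/t=h+u^k/t<h+u^k/\rho_*=b_* .$$
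It follows that $f(F(t)/t)<\sigma<F(t)$, so $t>\rho$ by (3). Thus $r_+\le t$. By Lemma 1, every iterate has $\mathsf{acc}\le th+u^k$, which tends to $\sigma$ as $t\downarrow\rho_*$.

Now consider the kSEQ rule that accepts only token $1$ at steps $i<k$, using $\Omega_i=\{2,3\}$ and $\alpha_i=0$. At step $k$ it uses the test $\min\{1,r/u^{k-1}\}$. For this rule, $w_i=u^{i-1}$ for $i\le k$.

Token $1$ is accepted with total probability $f(h)=q(1)$. Each other token $x$ is accepted with probability $\min\{u^{k-1}p(x),q(x)\}$, so the rule is valid. For token $2$ this minimum equals $q(2)$, because $u^{k-1}\le t$. Hence $\mathsf{opt}_k\ge\mathsf{acc}\ge1-t\eta$. Letting $\eta\to0$ and $t\downarrow\rho_*$ proves both parts of the theorem. □

### A.2 Proof of Theorem 2

We use the standard Lagrangian method for constrained dynamic programs (see, e.g., Altman [1999]).

**A bound for every sublinear rule.** Let $x_0$ minimize $r$, and define the random scale $\alpha_i=a_i(x_0)/r(x_0)$. Sublinearity gives $a_i\le\min\{1,\alpha_ir\}$. Since $X_i$ is independent of the past and of $a_i$, step $i$ accepts with conditional probability at most $\beta(\alpha_i)$.

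Let $I_i$ indicate that step $i$ is reached, and let $I_{k+1}$ indicate rejection of all drafts. The token $x_0$ is accepted with probability $q(x_0)\,\mathbb E\sum_iI_i\alpha_i$. Validity therefore implies
$$\mathbb E\sum_{i=1}^kI_i\alpha_i\le1 .$$
Fix $\mu\ge0$ and write $D_j=D_j(\mu)$. By (5),
$$\mathbb E\big[\mu I_i\alpha_i+I_{i+1}D_{k-i}\big]\ge\mathbb E\big[I_i\big(\mu\alpha_i+(1-\beta(\alpha_i))D_{k-i}\big)\big]\ge\mathbb E[I_i]\,D_{k-i+1}. \tag{7}$$
Summing over $i$ and telescoping gives $\mu+R\ge D_k(\mu)$.

**A matching schedule.** Consider the problem of minimizing $v_{k+1}$ subject to
$$v_1=1,\qquad z_i\ge0,\qquad v_{i+1}\ge\sum_x\big(v_ip(x)-z_iq(x)\big)_+\quad(1\le i\le k),\qquad \sum_{i=1}^kz_i\le1 .$$
With one extra variable for each positive part, this is a linear program of the stated size. It is feasible, and its objective is bounded below by zero.

Given a feasible point, set $\alpha_i=z_i/v_i$, or $\alpha_i=0$ if $v_i=0$. Then $v_{i+1}\ge v_i(1-\beta(\alpha_i))$, so the schedule with these scales has $w_i\le v_i$ for all $i$. It accepts $x$ with probability at most $\sum_iv_i\alpha_iq(x)\le q(x)$. It is therefore valid, and it rejects with probability at most $v_{k+1}$.

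By linear programming duality, there is $\mu\ge0$ such that the optimal value equals the minimum of $v_{k+1}+\mu(\sum_iz_i-1)$ under all constraints except the last. For this $\mu$, take the schedule whose scale $\alpha_i$ attains the minimum in $\Phi_\mu(D_{k-i})$. Set $v_i=w_i$ and $z_i=w_i\alpha_i$. Both inequalities in (7) are then equalities, so the relaxed objective equals $D_k(\mu)-\mu$.

The value of the linear program is thus at most $D_k(\mu)-\mu$. Together with the first part, this proves the theorem. □

### A.3 Proof of Theorem 3

Let
$$g=\max_{y\ge0}(y^c-y)=(1-c)\,c^{c/(1-c)},$$
where the maximum is attained at $y=c^{1/(1-c)}$. The map $\Phi_\mu$ is a minimum of affine functions with slopes in $[0,1]$. It is therefore nondecreasing and $1$-Lipschitz.

**The hard instance.** Let $p$ be uniform on $\{1,\dots,n\}$, and let $q(x)=(x/n)^m-((x-1)/n)^m$. Returning the largest of $m$ drafts shows that $\mathsf{opt}_m=1$.

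For every pair $p,q$, we have
$$1-\beta(\alpha)=\max_{G\subseteq\Omega}\{p(G)-\alpha q(G)\}. \tag{8}$$
Taking $G=\{1,\dots,\lfloor yn\rfloor\}$ gives $1-\beta(\alpha)\ge y-1/n-\alpha y^m$ for every $y\in[0,1]$. For $0<\mu\le D\le1$, choose $y=(\mu/D)^{1/m}$. The terms containing $\alpha$ in (5) cancel, leaving
$$\Phi_\mu(D)\ge\mu^{1/m}D^{1-1/m}-1/n .$$
By monotonicity and the Lipschitz property, induction on $j$ gives
$$D_j(\mu)\ge\mu^{1-(1-1/m)^j}-j/n .$$
Theorem 2 with $\mu=c^{1/(1-c)}$ now yields $\mathsf{sub}_k\le1-g+k/n$. Let $n\to\infty$.

**The guarantee.** Fix any $p,q$, and put $s=\mathsf{opt}_m$ and $\varepsilon=1-s$. By Theorem 2, the claim $\mathsf{sub}_k\ge(1-g)s$ is equivalent to
$$D_k(\mu)\le\mu+\varepsilon+sg\qquad\text{for all }\mu\ge0. \tag{9}$$
Taking $\alpha$ large in (5) gives $D_k(0)=0$. Taking $\alpha=0$ gives $D_k(\mu)\le1$, which settles the case $\mu\ge s$. So assume that $0<\mu<s$.

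*Step 1: a recursion that depends on the instance only through $\varepsilon$.* Let $\varphi(y)=(y+\varepsilon)^{1/m}$. By (1), $p(G)\le\varphi(q(G))$ for every $G$. For $D>0$, choose $\alpha=\varphi'(\mu/D)$. Concavity of $\varphi$ and (8) give $1-\beta(\alpha)\le\varphi(\mu/D)-\alpha\mu/D$. Hence
$$\Phi_\mu(D)\le D\,\varphi(\mu/D)=D^{1-1/m}(\mu+\varepsilon D)^{1/m}.$$
By monotonicity, $D_j(\mu)\le E_j$, where
$$E_0=1,\qquad E_{j+1}=E_j^{1-1/m}(\mu+\varepsilon E_j)^{1/m}=E_j\Big(\varepsilon+\frac{\mu}{E_j}\Big)^{1/m}. \tag{10}$$

If $E_j\ge\mu/s$, then also $\mu+\varepsilon E_j\ge\mu/s$. The first form of (10) therefore gives $E_j\ge\mu/s$ for all $j$. Consequently $\varepsilon+\mu/E_j\le1$, and the second form shows that $E_j$ is nonincreasing.

For $0\le j<k$, define
$$d_j=1-E_j,\qquad \omega_j=\frac{(1-1/m)^{k-1-j}}{mc},\qquad \bar d=\sum_{j=0}^{k-1}\omega_jd_j .$$
The weights $\omega_j$ sum to one. Both $d_j$ and $\omega_j$ are nondecreasing in $j$, so Chebyshev's sum inequality gives $\frac1k\sum_jd_j\le\bar d$.

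*Step 2: a bound that is strong when $\bar d$ is large.* Unroll the first form of (10). The weighted AM–GM inequality and the definition of $g$ give
$$E_k=\prod_{j=0}^{k-1}(\mu+\varepsilon E_j)^{c\omega_j}\le(\mu+\varepsilon-\varepsilon\bar d)^c\le\mu+\varepsilon+g-\varepsilon\bar d . \tag{11}$$

*Step 3: a bound that is strong when $\bar d$ is small.* Unroll the second form of (10). Each factor is at most one and $k\ge m$, so we may replace the exponent $1/m$ by $1/k$ in an upper bound. Also,
$$\frac{\mu}{E_j}=\mu+\frac{\mu}{E_j}d_j\le\mu+sd_j .$$
The AM–GM inequality now gives
$$E_k\le\prod_{j=0}^{k-1}\Big(\varepsilon+\frac\mu{E_j}\Big)^{1/k}\le\mu+\varepsilon+\frac sk\sum_{j=0}^{k-1}d_j\le\mu+\varepsilon+s\bar d . \tag{12}$$

Finally, add $s$ times (11) to $\varepsilon$ times (12). The terms containing $\bar d$ cancel, and $s+\varepsilon=1$. We obtain $E_k\le\mu+\varepsilon+sg$, which proves (9). □

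### A.4 Proof of Theorem 4

We build the rule backward from its last step, following the allocation idea of Chen et al. [2026]. Their ramp tests are not available in the kSEQ family. We replace them by a block of scaled tests at the end and by $0/1$ thresholds before it.

Let $\theta=k^{1/3}$, $\delta=1/\theta$ and $v_0=R+2\delta$. We may assume that $v_0<1$, and hence that $\theta>2$.

**A consequence of the quota bound.** For the given rule, let $T_i=w_i+\dots+w_k$ and $T_{k+1}=0$. The interval $[T_{i+1},T_i]$ has length $w_i\le1$. On this interval, (2) gives $R+F(t+1)\ge R+F(T_i)\ge w_i$. Together with (2) for $i=1$, this yields
$$\int_0^{T_1}\frac{dt}{R+F(t+1)}\le k,\qquad F(T_1)\ge1-R. \tag{13}$$

**Construction.** Set $\tau_0=0$. For $j=1,2,\dots$, define
$$\bar a_j(x)=\begin{cases}\min\{1,r(x)/\theta\}&\text{if }\tau_{j-1}+1\le\theta\quad\text{(first phase)},\\ \mathbb 1\{r(x)\ge\tau_{j-1}+1\}&\text{otherwise}\quad\text{(second phase)}.\end{cases}$$
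Both tests have the form of Definition 2, the second with scale zero. Put
$$\gamma_j=\sum_xp(x)\bar a_j(x),\qquad v_j=\min\Big\{1,\frac{v_{j-1}}{1-\gamma_j}\Big\},\qquad \tau_j=\tau_{j-1}+v_j,$$
with $v_j=1$ if $\gamma_j=1$. Stop at the first index $N$ with $v_N=1$. We show below that $N\le k$.

**Validity and rejection probability.** Run the tests in the order $\bar a_N,\dots,\bar a_1$, and reject any remaining drafts. Since $v_j(1-\gamma_j)\le v_{j-1}$, the test $\bar a_j$ is reached with probability at most $v_j$. For the same reason, the rejection probability is at most $v_0$.

Let $S_j(x)=\sum_{l\le j}v_l\bar a_l(x)$. In the first phase, $\tau_j\le\theta$, so $S_j(x)\le\tau_jr(x)/\theta\le r(x)$. In the second phase, $S_j(x)$ increases only if $r(x)\ge\tau_{j-1}+1$, and then $S_j(x)\le\tau_j\le r(x)$. Thus $x$ is accepted with probability at most $p(x)S_N(x)\le q(x)$.

**The number of steps.** Every $v_j$ is at least $2\delta$, so the first phase has at most $\theta/(2\delta)=\theta^2/2$ steps.

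Let $j$ be a step of the second phase with $v_j<1$. We claim that
$$S_j(x)\ge(1-\delta)\min\{r(x),\tau_j+1\}\qquad\text{for all }x.$$

- Suppose that $r(x)\le\theta$. The first phase ended with $\tau>\theta-1$, so it already contributed at least $(1-\delta)r(x)$.
- Suppose that $r(x)>\theta$. Then $\bar a_l(x)=1$ until the first $l$ with $\tau_{l-1}>r(x)-1$. Hence $S_j(x)\ge\min\{r(x),\tau_j+1\}-1$. This minimum is at least $\theta=1/\delta$, which gives the claim.

For all $l\le j$, we have $v_l-v_{l-1}=v_l\gamma_l$. Using the claim and $F\le1$, we get
$$v_j=v_0+\sum_xp(x)S_j(x)\ge R+\delta+F(\tau_j+1).$$
Since $v_j<1$, this implies $F(\tau_j)<1-R$, and so $\tau_j<T_1$ by (13). It also implies
$$R+F(t+1)\le v_j-\delta\le(1-\delta)v_j\qquad\text{for }t\in[\tau_{j-1},\tau_j].$$
This interval has length $v_j$, so it contributes at least $1/(1-\delta)$ to the integral in (13).

There are therefore at most $(1-\delta)k=k-\theta^2$ such steps. In particular, the construction stops. Adding the first phase and the final step gives
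$$N\le\theta^2/2+(k-\theta^2)+1\le k .$$
□
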